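# BEST CASE, WORST CASE AND ONE PIGNISTIC PROBABILITY: THE LINEAR, CONTINUOUS AND INVARIANT DECISION CRITERIA FOR CONVEX SETS OF PROBABILITIES.

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine all decision criteria for convex sets of probabilities on finite frames that are continuous, linear under combined bets, independent of the origin and unit of utility, and invariant when an atom is split by a device with known chances. Each is a fixed affine combination of the upper expectation, the lower expectation and the expectation under one explicit probability function. Neither expected utility nor monotonicity is assumed. Frames of bounded size suffice, provided five atoms are allowed.

## 1. Introduction.

### 1.1. Decisions.

Smets (1990) asked how decisions should be derived from beliefs that are not probabilities. He assumed that the agent maximizes an expected utility, and used combined bets to identify the probability function involved. For beliefs described by a set function, this **pignistic probability** is the value of Shapley (1953).

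Two questions remain. First, expected utility is assumed rather than derived. The same linearity led Jaffray (1989) to criteria of the Hurwicz type, and it also holds for the ordered weighted averages of Yager (1992). Denœux (2019) reviews these competing proposals.

Second, convex sets of probabilities are among the models that Smets wished to cover, but such a set is not determined by its lower probability. Applying his formula to the lower probability has an unwelcome effect. Under total ignorance on three atoms, a bet on the first is worth 1/3. Now let a fair coin be tossed whenever the second or the third atom occurs. On the resulting five atoms, the formula gives the same bet the value
$$\tfrac15\left(0+0+\tfrac13+\tfrac12+1\right)=\tfrac{11}{30}.$$
This is not the familiar sensitivity to refinements with unknown proportions (Wilson 1993), since everything about the coin is known.

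We answer both questions by requiring that known chances be treated as such. Under the four axioms of §2, the value of an act $f$ given a convex set $K$ must be
$$V(K,f)=a\max_{p\in K}p\cdot f+b\min_{p\in K}p\cdot f+c\,\Gamma(K)\cdot f,\qquad a+b+c=1. \tag{1}$$
The constants depend only on the agent. The probability function $\Gamma(K)$ is the same for all agents: draw independent Cauchy utilities for the atoms, take the member of $K$ with the highest expectation, and average over the draws. For belief functions, $\Gamma$ is Smets' transformation.

The Cauchy average is due to Mertens (1988a, 1988b), who used it to define a value for non-atomic market games. Haimanko (2002) and Edhan (2015) characterized that value on finite-type and on exact market games. These are the closest earlier results. They concern a continuum of players, and they assume that the solution is an additive measure. Our hypotheses differ. We assume Hausdorff continuity, but use only finite frames, and we classify criteria that need be neither additive nor monotone in the act.

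In decision theory, Gajdos et al. (2008) obtained a maxmin criterion over a contraction of $K$ towards its Steiner point, using a Euclidean invariance. Formula (1) also resembles the neo-additive model of Chateauneuf et al. (2007), where the probability is a free parameter. Our refinements are the maps with which Chentsov (1982) characterized the Fisher metric, and §6 is related to his classification of invariant tensors.

### 1.2. Frames, credal sets and acts.

Fix $N\in\{5,6,\dots\}\cup\{\infty\}$. A **frame** is a finite set $\{1,\dots,n\}$ of atoms with $n\le N$. Let $\Delta_n$ be its simplex of probability vectors, with vertices $\delta_i$, and let $H_n=\{v\in\mathbb R^n:\sum v_i=0\}$.

A **credal set** is a non empty compact convex subset of $\Delta_n$. A **body** is such a subset of $H_n$. Sets are added in the sense of Minkowski and converge in the sense of Hausdorff. The support function of a body $C$ is $h_C(x)=\max_{v\in C}v\cdot x$. An **act** is a vector $f\in\mathbb R^n$ of utilities.

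A **chance refinement** is a linear map $M:\mathbb R^n\to\mathbb R^m$ such that $M\delta_1,\dots,M\delta_n$ are probability vectors with pairwise disjoint supports. When atom $i$ occurs, a device selects a new atom with the known distribution $M\delta_i$. If $f$ is an act on the new frame, $M^Tf$ lists its expected utilities given the old atoms.

## 2. The decision criterion.

A **criterion** assigns a real number $V(K,f)$, the certainty equivalent of $f$, to every credal set and act on every frame.

**Axiom D1: combined bets.** For $0\le\alpha\le1$,
$$V(\alpha K+(1-\alpha)K',f)=\alpha V(K,f)+(1-\alpha)V(K',f).$$

**Axiom D2: known chances.** For every chance refinement $M$ between frames,
$$V(MK,f)=V(K,M^Tf).$$

**Axiom D3: utility scale.** For $\lambda>0$ and every constant $z$,
$$V(K,\lambda f+z)=\lambda V(K,f)+z.$$

**Axiom D4: continuity.** On each frame, $V$ is jointly continuous.

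Axiom D1 is Smets' linearity requirement. If a random device chooses between two situations, the credal set of the combined situation is the mixture of their credal sets.

Axiom D2 says that a lottery with known chances may be replaced by its expected utility, as in Anscombe and Aumann (1963). Permutations and additions of impossible atoms are chance refinements, so D2 contains the analogues of Smets' anonymity and false event axioms. It does not equate ignorance on two atoms with ignorance on three.

Axiom D3 holds because utilities have no preferred origin or unit. Axiom D4 says that small errors in the data have small effects.

## 3. The pignistic probability of a credal set.

Let $X=(X_1,\dots,X_n)$ have independent standard Cauchy coordinates. A support function is differentiable almost everywhere. Hence, for almost every $x$, the function $p\mapsto p\cdot x$ has a unique maximizer $p_K(x)$ on $K$. Following Mertens, define
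$$\Gamma(K)=E\,[\,p_K(X)\,]. \tag{2}$$

**Theorem 1:** We have $\Gamma(K)\in K$, and every criterion (1) satisfies D1 to D4. If $K$ is the set of probabilities dominating a 2-monotone lower probability, in particular a belief function, then $\Gamma(K)$ is its pignistic probability.

**Proof:** Convexity gives $\Gamma(K)\in K$. Almost surely,
$$p_{\alpha K+(1-\alpha)K'}(X)=\alpha p_K(X)+(1-\alpha)p_{K'}(X).$$
If $K_j\to K$, then $p_{K_j}(X)\to p_K(X)$ almost surely. So $\Gamma$ is linear under mixtures and continuous.

A convex combination of independent standard Cauchy variables is standard Cauchy. As the vectors $M\delta_i$ have disjoint supports, $M^TX$ again has independent standard Cauchy coordinates. Since $p_{MK}(X)=Mp_K(M^TX)$, we get $\Gamma(MK)=M\Gamma(K)$.

Thus $\Gamma(K)\cdot f$ satisfies the axioms. So do the maximum and the minimum, and the axioms are preserved by affine combinations.

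In the 2-monotone case, $p_K(x)$ is the vector of marginal contributions obtained by adding the atoms in increasing order of $x$ (Shapley 1971). The order of $X$ is uniformly distributed, so (2) is the Shapley value. QED

## 4. Residuals.

We now turn to the converse. A **residual** is a real function $D(C,f)$ of a body and an act, defined on every frame, such that:

- $D$ is jointly continuous, and is additive and positively homogeneous in $C$;
- $D(MC,f)=D(C,M^Tf)$ for chance refinements $M$;
- $D(C,\lambda f+z)=\lambda D(C,f)$ for $\lambda>0$ and constants $z$;
- $D(C,f)=0$ when $C$ is a point or a segment.

Residuals form a vector space. They are invariant under translations of $C$.

**Theorem 2:** Given D1 to D4, there are a real number $\rho$ and a residual $D$ such that, for every $p_0\in\Delta_n$,
$$V(K,f)=\rho\max_{p\in K}p\cdot f+(1-\rho)\min_{p\in K}p\cdot f+D(K-p_0,f). \tag{3}$$

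**Proof:** On one atom, D3 gives $V=f$. Refining that atom gives $V(\{p\},f)=p\cdot f$ on every frame.

For a body $C$, choose $p\in\Delta_n$ and $\varepsilon>0$ with $p+\varepsilon C\subseteq\Delta_n$, and put
$$\gamma(C,f)=\varepsilon^{-1}\,[V(p+\varepsilon C,f)-p\cdot f].$$
Another choice $(p',\varepsilon')$ gives the same number. To see this, divide the identity
$$\varepsilon'(p+\varepsilon C)+\varepsilon p'=\varepsilon(p'+\varepsilon'C)+\varepsilon'p$$
by $\varepsilon+\varepsilon'$ and apply D1. The axioms then give $\gamma$ the first three properties of a residual, and $\gamma(\{v\},f)=v\cdot f$.

Let $\rho=V(\Delta_2,\delta_1)$. By symmetry and D3,
$$V(\Delta_2,(x,y))=\rho\max(x,y)+(1-\rho)\min(x,y).$$
Every non zero $v\in H_n$ is a positive multiple of $q-q'$, where $q,q'$ are probability vectors with disjoint supports. The segment $[q',q]$ is a chance refinement of $\Delta_2$. Hence $\gamma(C,f)$ equals $\rho h_C(f)-(1-\rho)h_C(-f)$ on all segments. The difference between these two functions is the required residual. QED

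We shall prove that the space of residuals has dimension one. We use the following result.

**Theorem (Klain 1995, Schneider 1996):** Let $\varphi$ be a continuous translation invariant real valuation on the compact convex subsets of $\mathbb R^d$, $d\ge2$, which vanishes on sets of dimension less than $d$. Then
$$\varphi(C)=\text{const}\cdot\mathrm{vol}(C)+\int g\,dS_{d-1}(C,\cdot),$$
where $g$ is an odd continuous function on the unit sphere and $S_{d-1}$ is the surface area measure.

A valuation is a function with $\varphi(C\cup C')+\varphi(C\cap C')=\varphi(C)+\varphi(C')$ whenever $C\cup C'$ is convex. Each $D(\cdot,f)$ is a valuation, because in that case $(C\cup C')+(C\cap C')=C+C'$.

The two terms in the theorem are homogeneous of degrees $d$ and $d-1$, whereas $D(\cdot,f)$ has degree one. This has two consequences, the second by induction on the dimension.

**(R1)** On each plane $W\subseteq H_n$, $D(C,f)=\int g\,dS_1(C,\cdot)$ for an odd continuous $g$ depending on $W$ and $f$.

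**(R2)** If $D(\cdot,f)$ vanishes on the bodies of dimension two, it vanishes on all bodies.

## 5. The potential of a residual.

Fix a residual $D$. Extend it linearly by $D(h_C-h_{C'},f)=D(C,f)-D(C',f)$.

Let $h$ be such a difference, $T_t$ a continuous family of linear maps indexed by a compact set, and $\beta$ a finite signed measure on that set. Then
$$D\Big(\int h\circ T_t^T\,d\beta(t),\,f\Big)=\int D(h\circ T_t^T,f)\,d\beta(t). \tag{4}$$
Indeed, for $h=h_C$ and $\beta\ge0$, the Riemann sums are the support functions of a convergent sequence of bodies. The general case follows by linearity.

Let $\psi(t)=t\log|t|$, with $\psi(0)=0$. For a compactly supported signed measure $\mu$ on $H_n$, $n\ge3$, put
$$h_\mu(x)=\int\big[\psi(v\cdot x)-(v\cdot x)\log|x|\big]\,d\mu(v),\qquad x\in H_n\setminus\{0\}.$$
This function is positively homogeneous of degree one. We set $h_\mu(0)=0$ and extend it to $\mathbb R^n$ by orthogonal projection onto $H_n$.

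Call $\mu$ **balanced** if $\int v\,d\mu=0$. The term in $\log|x|$ then disappears, so the image of $\mu$ under a linear map $T$ satisfies $h_{T\mu}=h_\mu\circ T^T$.

Suppose that $\mu$ has a smooth density on $H_n$. Then $h_\mu$ is smooth on the unit sphere, and its $C^2$ norm is controlled by the support and the $C^2$ norm of the density. To see this near $x_0$, write $x=R_xx_0$ with $R_x$ an invertible matrix depending smoothly on $x$. The substitution $v'=R_x^Tv$ moves the dependence on $x$ from $\psi$ to the density.

A homogeneous function $h$ that is $C^2$ on the sphere becomes convex when $r|x|$ is added, where $r$ is a fixed multiple of $\|h\|_{C^2}$. The bodies in a fixed ball form a compact set. Therefore $D(h,f)$ is defined and bounded by a multiple of $\|h\|_{C^2}$, locally uniformly in $f$. It follows that
$$\langle\Phi_n(\cdot,f),\mu\rangle=D(h_\mu,f)$$
defines a Schwartz distribution on $H_n$ that depends continuously on $f$. We call it the **potential** of $D$. It is also a distribution in $(v,f)$ jointly.

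For $r\ne0$, $\lambda>0$, constants $z$ and permutations $\sigma$,
$$\Phi_n(rv,f)=r\Phi_n(v,f),\quad \Phi_n(v,\lambda f+z)=\lambda\Phi_n(v,f),\quad \Phi_n(\sigma v,\sigma f)=\Phi_n(v,f). \tag{5}$$
The first identity holds because $\psi(rt)-r\psi(t)$ is linear in $t$ and $D$ vanishes on points. The others follow from the definition of a residual.

We write distributions as functions. The substitutions below are submersions, for which the chain rule is valid (Hörmander 1983, §6.1). We also restrict to slices that fix the scale of $v$ or the origin of $f$, which (5) allows.

Let $U_n$ be the set of $v\in H_n$ with no zero coordinate.

**Theorem 3:** Fix $f$. If $\Phi_n(\cdot,f)$ agrees on $U_n$ with a single linear function, then $D(C,f)=0$ for every body $C\subseteq H_n$.

**Proof:** Let $W$ be a plane of $H_n$ contained in no hyperplane $v_i=0$. Its unit circle lies in $U_n$, except for a finite set $Z$. Let $\mu$ be a balanced measure on this circle, with a smooth density $m$ that vanishes near $Z$.

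The function $h_\mu$ depends only on the projection of $x$ onto $W$. On the circle it is the convolution of $m$ with $\psi(\cos\theta)$. It is therefore a difference of support functions of bodies in $W$.

Average $T\mu$ over $T\in GL(H_n)$, using a smooth probability density supported near the identity. The result is balanced and has a smooth density supported in $U_n$, so $\Phi_n(\cdot,f)$ annihilates it. Let the averaging density concentrate at the identity. By (4) and continuity, $D(h_\mu,f)=0$.

By (R1), $D(h_\mu,f)=\int g\,(h_\mu+h_\mu'')\,d\theta$. Moreover,
$$\Big(1+\frac{d^2}{d\theta^2}\Big)\psi(\cos\theta)=\mathrm{p.v.}\frac1{\cos\theta}-2\cos\theta .$$
Let $S$ be convolution with this even distribution. It annihilates the even harmonics. For odd $k\ge3$, it multiplies the harmonics of order $k$ by
$$\int_0^{2\pi}\frac{\cos k\theta}{\cos\theta}\,d\theta=\pm2\pi .$$
Hence $Sg\in L^2$, and $\int (Sg)\,m\,d\theta=0$ for every smooth $m$ that vanishes near $Z$ and is orthogonal to $\cos\theta$ and $\sin\theta$. Thus $Sg$ is almost everywhere a combination of $\cos\theta$ and $\sin\theta$. Since $g$ is odd, the same is true of $g$.

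Such functions have integral zero against every $S_1(C,\cdot)$, so $D(\cdot,f)$ vanishes on $W$. The planes considered are dense among all planes. Continuity and (R2) finish the proof. QED

For $0<t<1$, let $M_t$ split the last atom:
$$M_tv=(v_1,\dots,v_{n-1},\,tv_n,\,(1-t)v_n).$$
The map $(v,t)\mapsto M_tv$ is a diffeomorphism from $\{v_n\ne0\}\times(0,1)$ onto the part of $H_{n+1}$ where the last two coordinates have a positive product.

**Theorem 4:** Let $3\le n<N$. For each $f$ there is a vector valued distribution $A(t,f)$ in $t$ such that, on $\{v_n\ne0\}\times(0,1)$,
$$\Phi_{n+1}(M_tv,f)=\Phi_n(v,M_t^Tf)+A(t,f)\cdot v. \tag{6}$$

**Proof:** Let $\mu$ be a balanced test density supported in $\{v_n\ne0\}$, and let $\beta$ be a test density on $(0,1)$. The image of $\mu\otimes\beta$ under $(v,t)\mapsto M_tv$ is balanced. By (4), the value of $\Phi_{n+1}(\cdot,f)$ on it is
$$\int D(h_\mu\circ M_t^T,f)\,d\beta(t)=\int D(h_\mu,M_t^Tf)\,d\beta(t).$$
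So the difference of the two potentials in (6) annihilates $\mu\otimes\beta$. For a general test density $\mu$, the value of this difference on $\mu\otimes\beta$ therefore depends only on $\int v\,d\mu$, and does so linearly. Products of test densities determine a distribution, which gives (6). QED

Let $Q_n(v,f)[w]=\partial_w^2\Phi_n(v,f)$ be the Hessian form in $v$. Differentiating (6) twice in $v$ gives
$$Q_{n+1}(M_tv,f)[M_tw]=Q_n(v,M_t^Tf)[w]. \tag{7}$$
This is an identity of quadratic forms, so $w$ may depend smoothly on the point. By (5), relations (6) and (7) apply to any two atoms on which $v$ has the same sign.

## 6. Solving the splitting equation.

Write $O_k$ for the open cone of $H_n$ on which $v_k<0$ and all other coordinates are positive.

**Theorem 5:** There is a linear functional $\kappa$ on the space of residuals such that $\kappa(D)=0$ implies $D=0$ on the frame of three atoms.

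**Proof:** *Step 1: the form of the Hessian.* For $p$ in the interior of $\Delta_m$, $f\in\mathbb R^m$ and $w\in H_m$, where $m=2,3,4$, put
$$B_m[w]=Q_{m+1}\big((p,-1),(f,0)\big)[(w,0)],\qquad \tau=p\cdot f.$$
For a non empty proper subset $I$ of the atoms, put
$$\xi_I=\sum_{i\in I}(p_i,\,p_if_i),\qquad w_I=\sum_{i\in I}p_i(\delta_i-p).$$
When $m=2$, $(\xi_{\{1\}},\tau)$ is a system of coordinates. Define $G$ by $B_2[w_{\{1\}}]=G(\xi_{\{1\}},\tau)$.

The vector $w_I$ is proportional to $p$ on $I$, and also on the complement of $I$. Merging the atoms of each of these two sets by (7) gives
$$B_m[w_I]=G(\xi_I,\tau).$$

Take $m=4$; this is where five atoms are needed. Write $\xi_i=\xi_{\{i\}}$. Then $\xi_1,\xi_2,\xi_3,\tau$ are independent coordinates. Since $w_I$ is additive in $I$ and $B_4$ is quadratic, we obtain Fréchet's functional equation, with $\tau$ omitted:
$$G(\xi_1+\xi_2+\xi_3)-\sum_{i<j\le3}G(\xi_i+\xi_j)+\sum_{i\le3}G(\xi_i)=0.$$
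Differentiate once in a component of each of $\xi_1,\xi_2,\xi_3$. All third derivatives of $G$ in $\xi$ vanish. So $G$ is a polynomial in $\xi$ of degree at most two, whose coefficients are distributions in $\tau$. Substitution in the equation shows that its constant term is zero.

Write $\xi=(s,\eta+s\tau)$. Exchanging the two atoms shows that $G$ is invariant under $(s,\eta)\mapsto(1-s,-\eta)$. Hence
$$G=q_1(\tau)\,s(1-s)+q_2(\tau)\,(1-2s)\eta+q_3(\tau)\,\eta^2 .$$
By (5), the distributions $q_1,q_2,q_3$ are positively homogeneous of degrees $1,0,-1$. For $m=2,3$ it follows that
$$B_m[w]=q_1(\tau)\sum_i\frac{w_i^2}{p_i}+q_2(\tau)\sum_i\frac{w_i^2(f_i-\tau)}{p_i}+q_3(\tau)\,(w\cdot f)^2. \tag{8}$$
Indeed, the two sides agree on the vectors $w_{\{i\}}$, and these values determine a quadratic form on $H_2$ or $H_3$.

*Step 2: two atoms of each sign.* Let $v=(s,1-s,-t,t-1)$ with $0<s,t<1$. Put
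$$\Theta=\Phi_4(v,f),\qquad d=f_1-f_2,\qquad e=f_3-f_4,\qquad \tau=v\cdot f,$$
$$F(s,d,\tau)=\frac{q_1(\tau)+q_2(\tau)(1-2s)d}{s(1-s)}+q_3(\tau)d^2 .$$
Merge the last two atoms, or the first two, and use (5), (7) and (8). This gives
$$\partial_s^2\Theta=F(s,d,\tau),\qquad \partial_t^2\Theta=-F(t,e,-\tau). \tag{9}$$
We have $\partial_s\tau=d$ and $\partial_t\tau=-e$. Equality of the mixed fourth derivatives therefore reads
$$e^2F_{\tau\tau}(s,d,\tau)=-d^2F_{\tau\tau}(t,e,-\tau).$$
The variables $s,t,d,e,\tau$ are independent. Comparing the coefficients of $e^2$, $e^2d$ and $e^2d^2$ shows that $q_1''=q_2''=0$ and that $q_3''$ is odd.

Homogeneity now gives $q_1=\kappa_1\tau$ and $q_2=\kappa_2$, with $\kappa_1,\kappa_2$ constant. It also gives $(\tau q_3)'=0$, so $q_3$ is a combination of $\mathrm{p.v.}\,1/\tau$ and the Dirac mass at zero. The second derivative of the Dirac mass is even, so
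$$q_3=\kappa\;\mathrm{p.v.}\frac1\tau .$$
The number $\kappa=\kappa(D)$ depends linearly on $D$. From now on suppose that it is zero. The right sides of (8) and (9) are then smooth, so by continuity these identities hold for each fixed $f$.

*Step 3: $\kappa_1=\kappa_2=0$.* Take $f=(0,x,z,z)$. Then $M_t^Tf=(0,x,z)$ does not depend on $t$, and (6) gives
$$\partial_t^2\Phi_4(M_tv,f)=\partial_t^2A(t,f)\cdot v\qquad(v\in H_3,\ v_3\ne0). \tag{10}$$
Put $\tau=v\cdot(0,x,z)$. For $v=(s,1-s,-1)$, the left side of (10) equals $\kappa_1\tau/(t(1-t))$ by (9). The right side is linear in $v$, so this formula holds whenever $v_3\neq0$.

For $v=(-1,1-r,r)$ with $0<r<1$, we can also compute the left side from (8). Use $p=(1-r,\,tr,\,(1-t)r)$, the act $(x,z,z)$ and $w=(0,r,-r)$. Comparing the two results gives
$$\kappa_1\tau=r\,[\kappa_1\tau+\kappa_2(z-\tau)],\qquad \tau=(1-r)x+rz .$$
Taking $x=z=1$ gives $\kappa_1=0$. Taking $x\ne z$ then gives $\kappa_2=0$.

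*Step 4: matching the linear pieces.* By (8) and (5), $\Phi_3(v,f)=L_k(f)\cdot v$ on $\pm O_k$, for some $L_k(f)\in H_3$. Likewise $\Phi_4(v,f)=L'_k(f)\cdot v$ on $O_k$. The vectors $L_k(f)$ are continuous in $f$ and inherit the symmetries (5).

Apply (6) on $O_1$ and on $O_2$, extend each identity linearly in $v$, and subtract. The term $A$ cancels:
$$(L'_1-L'_2)(f)\cdot M_tv=(L_1-L_2)(M_t^Tf)\cdot v\qquad(v\in H_3). \tag{11}$$
For an act $(x,y,z)$ on three atoms, put
$$J=(L_1-L_2)\cdot(\delta_2-\delta_1),\qquad R=(L_1-L_2)\cdot(\delta_3-\delta_1).$$
The left side of (11) is constant in $t$ for $v=\delta_2-\delta_1$, and affine in $t$ for $v=\delta_3-\delta_1$. So $J=J(x,y)$ does not depend on $z$, and $R(x,y,z)$ is affine in $z$. Symmetry under permutations gives
$$R(x,y,z)+R(y,x,z)=J(x,y),\qquad R(x,y,z)+R(z,y,x)=J(x,z).$$

The slope of $R$ in $z$ is continuous on $\mathbb R^2$ and positively homogeneous of degree zero in $(x,y)$. It is therefore constant, and the first identity shows that it is zero. The second identity with $z=x$ now gives $2R=J(x,x)$. This is zero, because the potential vanishes for constant acts.

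Thus $R=J=0$, which means $L_1=L_2$. By symmetry, $L_1=L_2=L_3$. The six cones $\pm O_k$ make up $U_3$, so theorem 3 applies. QED

**Theorem 6:** A residual that vanishes on the frame of three atoms vanishes on all frames.

**Proof:** On one or two atoms, every body is a point or a segment. Suppose that $D$ vanishes on $n$ atoms, where $3\le n<N$, and fix $f\in\mathbb R^{n+1}$.

Let $v\in O_k\subset H_{n+1}$. By (7), the Hessian of $\Phi_{n+1}$ vanishes on each hyperplane
$$\{w\in H_{n+1}:w_i/v_i=w_j/v_j\},\qquad i\ne j,\quad i,j\ne k .$$
At least three of these hyperplanes are distinct, and a quadratic form that vanishes on three distinct hyperplanes is zero. These conditions form a linear system of full rank with smooth coefficients, so the conclusion also holds for distributions. Hence $\Phi_{n+1}(\cdot,f)$ is a linear function $\ell_k$ on $O_k$.

Take distinct $i,j\ne k$ and apply (6) to this pair. It reads $\Phi_{n+1}(M_tv,f)=A(t,f)\cdot v$. In the coordinates $(v,t)$, the cone $O_k$ is the product of an open cone with $(0,1)$. Thus $A(t,f)\cdot v=\ell_k(M_tv)$ for all $v$, and $\Phi_{n+1}(\cdot,f)=\ell_k$ on the whole set $\{v_iv_j>0\}$.

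Given $k$ and $k'$, there is a pair $i,j$ avoiding both, so $\ell_k=\ell_{k'}$. The sets $\{v_iv_j>0\}$ cover $U_{n+1}$. Theorem 3 completes the induction. QED

**Theorem 7:** Let $N\ge5$. A criterion on the finite frames with at most $N$ atoms satisfies D1 to D4 if and only if it has the form (1). The real constants $a,b,c$ are unique.

**Proof:** Sufficiency is theorem 1.

By theorems 5 and 6, $\kappa$ is injective, so the space of residuals has dimension at most one. Apply theorem 2 to the criterion $\Gamma(K)\cdot f$, for which $\rho=1/2$. Its residual is
$$D_0(K-p_0,f)=\Gamma(K)\cdot f-\tfrac12\Big(\max_{p\in K}p\cdot f+\min_{p\in K}p\cdot f\Big).$$
This equals $1/3-1/2\neq0$ for $K=\Delta_3$ and $f=\delta_1$. Every residual is therefore $cD_0$ for some $c$, and (3) becomes (1).

Finally, for a non empty proper subset $I$ of the frame, (1) gives
$$V(\Delta_n,1_I)=a+c\,|I|/n. \tag{12}$$
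The cases $n=2,3$ determine $a$ and $c$. QED

## 7. Consequences.

Each further requirement on the agent's behaviour is now a restriction on three numbers.

**Theorem 8:** Let $V$ satisfy D1 to D4.

1. If $V$ is additive in $f$, then $V(K,f)=\Gamma(K)\cdot f$. In particular, $\Gamma$ is the only continuous map from credal sets to vectors of sum one that commutes with mixtures and chance refinements.
2. If $V(\Delta_2,\delta_1)=V(\Delta_3,\delta_1)$, then $c=0$, so $V$ has the Hurwicz form.
3. Let $N=\infty$. Then $V$ is non decreasing in $f$ if and only if $a,b,c\ge0$.
4. Let $N=\infty$. If $V(K,f)=\min_{p\in\Lambda(K)}p\cdot f$ for credal sets $\Lambda(K)$, then $\Lambda(K)=bK+(1-b)\Gamma(K)$ for a constant $b\in[0,1]$.

**Proof:** All four parts use (12).

For part 1, additivity and symmetry on three atoms give $a+c/3=1/3$ and $a+2c/3=2/3$. Hence $c=1$ and $a=b=0$. Any map $\Gamma'$ with the stated properties defines an additive criterion $\Gamma'(K)\cdot f$ satisfying D1 to D4, so $\Gamma'=\Gamma$.

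The hypothesis of part 2 reads $a+c/2=a+c/3$.

For part 3, monotonicity gives $c\ge0$, $a+c/n\ge0$ and $b+c/n\ge0$ for every $n\ge3$. Let $n\to\infty$. The converse is immediate.

In part 4, $V$ is monotone and superadditive in $f$. Superadditivity for $\delta_1,\delta_2$ on three atoms gives $2a\le a$. With part 3 this gives $a=0$. A compact convex set is determined by its lower expectations. QED

The formula also passes to infinite frames. Let $K$ be a compact convex set of probability measures on a measurable space, with finite dimensional linear span $Y$. Let $\|v\|$ denote the total variation norm.

**Theorem 9:** Let $N=\infty$ and let $V$ satisfy D1 to D4. Suppose that $V$ is extended to such sets $K$ and to bounded measurable acts so that:

- D2 holds for maps sending the atoms of a finite frame to mutually singular probability measures;
- $V(\cdot,f)$ is Hausdorff continuous, for the total variation norm, on sets of bounded dimension.

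Then (1) and (2) hold for the extension, where $X$ is the random linear form on $Y$ with $E\,e^{iX(v)}=e^{-\|v\|}$.

**Proof:** Choose a probability measure $\nu$ dominating $Y$. For a finite partition into cells $E_i$ of positive measure, put $Tv=\sum_i v(E_i)\,\nu(\cdot\mid E_i)$. Approximating the densities of a basis of $Y$ by simple functions gives partitions for which $T_jv\to v$ on $Y$. For large $j$, $T_j$ is injective on $Y$.

For the $j$th partition, let $X^{(j)}(v)=\sum_i X_i\,v(E_i)$, with independent standard Cauchy $X_i$. Its characteristic function is $e^{-\|T_jv\|}$. By Lévy's continuity theorem, $X^{(j)}$ converges in law to a form $X$ as stated. This limit has a density, since its characteristic function is integrable.

The set $T_jK$ is a chance refinement of a credal set on a finite frame. Theorem 7 gives (1) for $T_jK$, with pignistic term $T_jE[p_K(X^{(j)})]$. The maximizer $p_K$ is bounded and almost everywhere continuous, so this term tends to $E[p_K(X)]$. The other terms converge because $T_jK\to K$. QED

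Thus no reference measure enters the pignistic probability, even on a continuous frame.

## 8. Conclusions.

Under D1 to D4, an agent has two degrees of freedom. By (12), they are revealed by the prices of two bets under total ignorance, one on two atoms and one on three. These prices fix the value of every act for every credal set on the frames considered.

The result also settles, within these axioms, the choice between the competing criteria. Any departure from the Hurwicz form must use an expected utility, and the probability in that expectation must be $\Gamma(K)$. For a belief function with masses $m(I)$, the criterion is
$$\sum_I m(I)\Big[a\max_{i\in I}f_i+b\min_{i\in I}f_i+\frac{c}{|I|}\sum_{i\in I}f_i\Big].$$
No other family of ordered weighted averages extends to credal sets in accordance with the axioms.

None of D1 to D3 can be omitted. The smaller of $\Gamma(K)\cdot f$ and the midpoint of the upper and lower expectations violates only D1. Smets' formula applied to the lower probability violates only D2. The criterion $E[p_K(X+f)]\cdot f$ violates only D3. We have not determined how far D4 can be weakened, or whether theorem 7 holds with $N=4$.
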